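\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ii}{\mathrm{i}}
\newcommand*\dd{\mathop{}\!\mathrm{d}}
\newcommand{\dist}{\stackrel{d}{\to}}
\newcommand{\prob}{\stackrel{\pr}{\to}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}
\title{Censored extremes under serial dependence: functional convergence and a characterization of the limits}
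\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bladt and {\O}hlenschl{\ae}ger proved a functional central limit theorem for the Extreme Nelson--Aalen and Extreme Kaplan--Meier estimators when the losses and the censoring variables are both i.i.d. We extend it to serially dependent data. One of the two sequences is required to mix at high levels. The other may have any dependence structure, and needs only a law of large numbers for its exceedances. We identify all continuous limits and give a necessary and sufficient condition for convergence. Under i.i.d.\ censoring, the i.i.d.\ limit holds exactly when the empirical tail of the uncensored losses is within $o_\pr(k^{-1/2})$ of its Pareto limit. It therefore survives clustering of large losses and, for a range of $k$, long memory. If both sequences cluster, the covariance changes in an explicit way. When the censoring sequence mixes and the losses are identically distributed, the Kaplan--Meier results hold on the whole half-line with the optimal range of power weights. Limit laws for the censored Hill estimator and for goodness-of-fit statistics follow.
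\end{abstract}

\section{Introduction}

The largest claims in an insurance portfolio are often still open when the portfolio is evaluated, so their sizes are right-censored. They are also rarely independent. One storm or one court ruling can produce many large claims, and economic conditions act on claim sizes for years. For fully observed data, such dependence is known to change the variance of tail estimators, and sometimes their rate. This paper determines its effect when the extremes are censored.

Our starting point is Theorem 6 of \citet{BO}. It concerns the Extreme Nelson--Aalen (ENA) estimator $\Lambda_{k,n}$ and the Extreme Kaplan--Meier (EKM) estimator $\F_{k,n}$, both computed from the $k$ largest of $n$ observations. For i.i.d.\ heavy-tailed losses and censoring variables, and under two bias conditions, it states that on bounded intervals
\begin{equation}\label{eq:BO}
\sqrt k(\Lambda_{k,n}-\Lambda^\circ)\dist \mathbb Z\circ T,\qquad
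\sqrt k(\F_{k,n}-F^\circ)\dist(1-F^\circ)\,\mathbb Z\circ T .
\end{equation}
Here $F^\circ$ is the limiting Pareto law of the losses, $\Lambda^\circ$ is its cumulative hazard, and $\mathbb Z\circ T$ is a Gaussian martingale.

We keep the two sequences independent of each other and remove independence within each of them. One sequence satisfies a mixing condition on exceedances. The other need not be mixing, stationary, or even random. For every intermediate sequence $k$ we obtain a Gaussian limit around a random centring, with no bias or continuity assumption (Theorem~\ref{thm:main}). When the censoring sequence is the mixing one, a bound on the marginal tails of the losses extends this to the whole half-line (Theorem~\ref{thm:weighted}). We then characterize convergence around $F^\circ$ (Theorem~\ref{thm:iff}), which yields a necessary and sufficient condition for \eqref{eq:BO} (Corollary~\ref{cor:iff}).

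The reason so little is needed is that heavy-tailed censoring leaves only a vanishing fraction of the large losses above the threshold. Given the losses, the EKM estimator estimates their empirical tail from a sparse subsample, and the censoring alone produces the Gaussian fluctuation. The empirical tail rests on far more than $k$ losses, so it can absorb strong dependence before its own error is visible at scale $k^{-1/2}$.

The existing theory of censored extremes that we know of assumes independent observations. Tail index estimation is treated by \citet{EFG} and \citet{WW}, and the EKM estimator and its integrals by \citet{BR}. A weighted approximation of the tail product-limit process under light censoring is given by \citet{BMN}. \citet{Bladt} treats multivariate data. \citet{Necir} finds the sharp range of power weights, for all censoring proportions, for trimmed estimators at deterministic thresholds. Theorem~\ref{thm:weighted} reaches the same range for dependent univariate data, at the random threshold and without trimming. \citet{BH} prove consistency results for independent observations that are not identically distributed.

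Without censoring, tail processes of mixing sequences are studied by \citet{Drees}, \citet{Rootzen} and \citet{KS20}, and our covariance series has the form familiar from these works. Splitting a tail empirical process by conditioning on its strongly dependent component is an idea of \citet{KS11}. The effect of missing observations on clusters of extremes is studied by \citet{WC}. Outside extreme value theory, \citet{Anevski} gives functional limits of the Kaplan--Meier estimator for stationary data with short or long memory. For i.i.d.\ lifetimes, martingale methods have long allowed very general censoring \citep{Gill}.

Section~\ref{sec:setting} states the model and the conditions. Section~\ref{sec:tail} treats the tail empirical processes, and Section~\ref{sec:path} contains the main results and examples. Section~\ref{sec:app} applies them to tail index estimation and goodness-of-fit.

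\section{Setting}\label{sec:setting}

Let $X=(X_i)$ and $Y=(Y_i)$ be sequences of non-negative random variables, with $X$ independent of $Y$. We observe $Z_i=X_i\wedge Y_i$ and $I(X_i\le Y_i)$ for $i\le n$. Ties are allowed. Let $F_X,F_Y$ be distribution functions whose tails $\bar F_X,\bar F_Y$ are regularly varying with indices $-1/\gamma_X$ and $-1/\gamma_Y$, where $0<\gamma_X,\gamma_Y<\infty$. Put $\bar F_Z=\bar F_X\bar F_Y$ and
\[
\gamma=\frac{\gamma_X\gamma_Y}{\gamma_X+\gamma_Y},\quad p=\frac{\gamma}{\gamma_X},\quad T(s)=s^{-1/\gamma},\quad F^\circ=1-T^p,\quad \Lambda^\circ(s)=\frac{\log s}{\gamma_X}.
\]
Throughout, $k\to\infty$, $k/n\to0$ and $u_n=F_Z^\leftarrow(1-k/n)$. We abbreviate
\[
N=n\bar F_X(u_n),\quad q=\bar F_Y(u_n),\quad x_i=X_i/u_n,\quad y_i=Y_i/u_n,\quad r_n=Z_{n-k,n}/u_n .
\]
Then $q\to0$, and $Nq/k\to1$ by regular variation. The letters $c,C$ denote positive constants that may change between occurrences.

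\begin{definition}[ENA and EKM estimators]
Let
\[
\widetilde T_n(s)=\frac1k\sum_{i=1}^nI(x_i\wedge y_i>s),\qquad \widetilde T^1_n(s)=\frac1k\sum_{i=1}^nI(s<x_i\le y_i).
\]
For $s\ge1$ set
\[
\Lambda_{k,n}(s)=-\int_{(r_n,r_ns]}\frac{\dd\widetilde T_n^1(v)}{\widetilde T_n(v-)},\qquad
\F_{k,n}(s)=1-\prod_{1<v\le s}\big(1-\Delta\Lambda_{k,n}(v)\big).
\]
\end{definition}

Our mixing condition is tied to high levels, in the spirit of \citet{Leadbetter}. It does not involve $k$.

\begin{definition}[Tail mixing]
A stationary sequence $(V_i)$ is tail mixing if there are $v_0$ and a non-increasing positive sequence $(\tau(h))_{h\ge0}$ with $\sum_hh^2\tau(h)<\infty$ such that
\[
|\pr(A\cap B)-\pr(A)\pr(B)|\le\tau(h)\,\pr(V_1\ge v)
\]
for all $v\ge v_0$, $i,h\ge1$, $A\in\sigma(V_j:j\le i)$ and $B\in\sigma(V_j:j\ge i+h)$ with $A\subset\{V_i\ge v\}$ and $B\subset\{V_{i+h}\ge v\}$.
\end{definition}

Let $\xi,\xi'$ be complex random variables bounded by one, measurable for these two $\sigma$-fields, and vanishing outside $\{V_i\ge v\}$ and $\{V_{i+h}\ge v\}$, respectively. Integration over level sets gives
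\begin{equation}\label{eq:cov}
|\E\xi\xi'-\E\xi\,\E\xi'|\le16\,\tau(h)\,\pr(V_1\ge v).
\end{equation}

Stationary $m$-dependent sequences are tail mixing, as are $\rho$-mixing sequences with $\sum h^2\rho(h)<\infty$. For another class, let $V_i=|W_i|$ have a regularly varying tail of index $-\alpha$, where $(W_i)$ is a stationary Markov chain with kernel $P$. Suppose that for some $0<\kappa<\alpha$ and $a<1$,
\[
|P^h\phi(w)-\E\phi(W_1)|\le Ca^h(1+|w|^\kappa)\quad\text{whenever }|\phi|\le1+|\cdot|^\kappa .
\]
Apply this to $\phi(w)=v^\kappa\pr(B\mid W_{i+h}=w)$. The difference in the definition is then at most $Ca^hv^{-\kappa}\E[(1+V_1^\kappa)I(V_1\ge v)]$, and by Karamata's theorem $V$ is tail mixing. See \citet{KSW} and \citet{KS20} for autoregressive and ARCH-type chains of this kind.

\begin{condition}\label{c:mix}
One of the following holds.
\begin{itemize}
\item[(A)] $Y$ is tail mixing with marginal $F_Y$. In this case let $V=Y$ and $\cG=\sigma(X)$.
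\item[(B)] $X$ is tail mixing with marginal $F_X$. In this case let $V=X$ and $\cG=\sigma(Y)$.
\end{itemize}
\end{condition}

We call the sequence that generates $\cG$ the \emph{free sequence}. It may depend on $n$. Define
\[
M(s)=\sum_{i=1}^n\pr(x_i>s\mid\cG),\qquad g(s)=\frac1n\sum_{i=1}^n\pr(y_i\ge s\mid\cG).
\]
In case (A), $M$ counts exceedances and $g$ is deterministic. In case (B), $M$ is deterministic and $g$ is an empirical tail.

\begin{condition}\label{c:lln}
For each $s\ge1/2$, we have $M(s)/N\prob T(s)^p$ and $g(s)/q\prob T(s)^{1-p}$.
\end{condition}

One of these limits follows from regular variation. The other is a law of large numbers for the free sequence, with no rate. Laws of large numbers for both sequences would not suffice without Condition~\ref{c:mix}. Indeed, they are compatible with $X_i=0$ for odd $i$ and $Y_i=0$ for even $i$, in which case every $Z_i$ is zero.

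The next condition serves only to identify the covariance.

\begin{condition}\label{c:cluster}
For each $h\ge1$, the measure
\[
\pi_{n,h}=\frac1k\sum_{i=1}^{n-h}\pr\big((x_i,y_i,x_{i+h},y_{i+h})\in\cdot\mid\cG\big)\quad\text{on }(1,\infty)^4
\]
converges weakly, in probability, to a non-random finite measure $\pi_h$.
\end{condition}

Say that $V$ \emph{has no clusters} if $\pr(V_{1+h}>v\mid V_1>v)\to0$ as $v\to\infty$, for each $h\ge1$. Under Condition~\ref{c:lln}, the mass of $\pi_{n,h}$ is at most $O_\pr(1)\,\pr(V_{1+h}>u_n\mid V_1>u_n)$. So if $V$ has no clusters, and in particular if it is i.i.d., Condition~\ref{c:cluster} holds automatically with $\pi_h=0$.

\begin{definition}[Centring and limit process]
For $s\ge1$ let
\[
\F^*_{k,n}(s)=1-\frac{M(r_ns)}{M(r_n)},\qquad \Lambda^*_{k,n}(s)=-\int_{(r_n,r_ns]}\frac{\dd M(v)}{M(v-)},
\]
\[
\psi_s(x,y)=I(x\wedge y>1)\left\{\frac{I(x\le s\wedge y)}{T(x)}-p\Big(\frac1{T(x\wedge y\wedge s)}-1\Big)\right\}.
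\]
Let $\pi_0$ be the law on $(1,\infty)^2$ with $\pi_0((s,\infty)\times(t,\infty))=T(s)^pT(t)^{1-p}$, and put
\[
\Gamma(f,f')=\int ff'\dd\pi_0+\sum_{h\ge1}\int(f\otimes f'+f'\otimes f)\dd\pi_h .
\]
We write $\G$ for a centred Gaussian process on $[1,\infty)$ with covariance $\Gamma(\psi_s,\psi_t)$.
\end{definition}

In case (A), $\F^*_{k,n}$ is the empirical distribution of the relative excesses of the \emph{uncensored} losses over $Z_{n-k,n}$. In case (B) it is the true excess distribution at that threshold. Convergence of the series and continuity of $\G$ are part of Theorems~\ref{thm:clt} and~\ref{thm:main}.

Weak convergence is understood as in \citet{VW}. Unless a norm is named, it refers to the uniform norm on every compact interval. \emph{Limits are always required to have continuous paths.} A sequence of processes is $C$-tight if, on every compact interval, it is bounded in probability and asymptotically uniformly equicontinuous in probability. We also use the norms
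\[
\|f\|_\eta=\sup_sT(s)^{-\eta}|f(s)|,
\]
for which limits must also satisfy $T(s)^{-\eta}f(s)\to0$ as $s\to\infty$. Tightness of processes $f_n$ in this sense means $C$-tightness together with
\begin{equation}\label{eq:negl}
\lim_{t\to\infty}\limsup_{n\to\infty}\pr\Big(\sup_{s\ge t}T(s)^{-\eta}|f_n(s)|>\delta\Big)=0\quad\text{for all }\delta>0 .
\end{equation}

\section{Convergence of tail processes}\label{sec:tail}

Given $\cG$, only the times at which the free sequence is large matter. We know nothing about their positions, so we need inequalities that are uniform over all sets of times. The method, fourth moments followed by chaining, is classical; compare Section 22 of \citet{Billingsley}.

\begin{lemma}[Moment and maximal inequalities]\label{lem:max}
Let $V$ be tail mixing, $\cI$ a finite set of times, $v\ge v_0$, $\lambda=|\cI|\,\pr(V_1\ge v)$ and $0<d\le1$. The constants below depend only on $\tau$.
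\begin{itemize}
\item[(i)] Let $|f_i|\le I(\cdot\ge v)$ and $\sum_{i\in\cI}\E|f_i(V_i)|\le d\lambda$. Then $S=\sum_{i\in\cI}(f_i(V_i)-\E f_i(V_i))$ satisfies $\E S^4\le C(\lambda^2d^{4/3}+\lambda)$.
\item[(ii)] Let $A_{i,t}\subset[v,\infty)$ be Borel sets that increase in $t$, where $t$ ranges over a countable totally ordered set. Put $H(t)=\sum_{i\in\cI}I(V_i\in A_{i,t})$ and $\bar H=H-\E H$. Then $\E\sup_t|\bar H(t)|\le C\sqrt\lambda$. If $\lambda\ge1$, then
\[
\E\sup_{|\E H(t)-\E H(t')|\le d\lambda}|\bar H(t)-\bar H(t')|\le C\sqrt\lambda\,\big(d^{1/12}+\lambda^{-1/20}\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $f_i$ for $f_i(V_i)$. By \eqref{eq:cov} and the bound $|\Cov(f_i,f_j)|\le(\E|f_i|+\E|f_j|)/2$, the covariances at lag $h$ add up to at most $C\lambda(\tau(h)\wedge d)$. Since $\tau$ is monotone, $\tau(h)\le Ch^{-3}$. Hence $\E S^2\le C\lambda d^{2/3}$.

The difference $\E S^4-3(\E S^2)^2$ is the sum of all joint cumulants of order four. Take $i_1\le\dots\le i_4$, with largest gap $h$. The corresponding cumulant is a fixed polynomial, without constant term, in mixed moments that are bounded by $\pr(V_1\ge v)$. If $h\ge1$, making the two sides of the gap independent turns the cumulant into zero. By \eqref{eq:cov}, it changes each mixed moment by at most $C\tau(h)\pr(V_1\ge v)$. The cumulant is therefore bounded by $C\tau(h)\pr(V_1\ge v)$, and this also holds for $h=0$. There are at most $3(h+1)^2|\cI|$ such quadruples, so the sum is at most $C\lambda$.

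(ii) By monotone convergence we may take the index set finite. We add a smallest index with empty sets. If $\lambda<1$, then $\E\sup|\bar H|\le2\lambda\le2\sqrt\lambda$. If $\lambda\ge1$, the first claim follows from the second with $d=1$.

For $l\ge0$, group the indices into at most $2^l+1$ cells according to the value of $\lfloor2^l\E H(t)/\lambda\rfloor$. Let $t_l$ and $t_l^+$ be the smallest and largest index in the cell of $t$. Consider at most $C2^l$ increments of $\bar H$, over each of which $\E H$ changes by at most $2^{1-l}\lambda$. By (i), their largest absolute value has mean at most
\[
c_l=C\,2^{l/4}\big(\sqrt\lambda\,2^{-l/3}+\lambda^{1/4}\big).
\]
Choose $L$ with $\lambda^{3/5}\le2^L<2\lambda^{3/5}$. Monotonicity of $H$ gives
\[
|\bar H(t)-\bar H(t_L)|\le|\bar H(t_L^+)-\bar H(t_L)|+\lambda2^{-L}.
\]
Let $l\le L$ be the largest integer with $d\le2^{-l}$. Two indices $t,t'$ in the supremum lie in equal or adjacent cells of level $l$. Chaining through $t_L,\dots,t_l,t'_l,\dots,t'_L$ bounds the expectation by
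\[
C\sum_{j=l}^Lc_j+2\lambda2^{-L}\le C\big(\sqrt\lambda\,2^{-l/12}+\lambda^{2/5}\big).
\]
It remains to note that $2^{-l}\le\max(2d,\lambda^{-3/5})$.
\end{proof}

We centre the tail empirical functions at their conditional means. In both cases of Condition~\ref{c:mix}, these are
\begin{equation}\label{eq:means}
T_n(s)=\E[\widetilde T_n(s)\mid\cG]=\frac{M(s)g(s+)}k,\qquad
T^1_n(s)=\E[\widetilde T^1_n(s)\mid\cG]=-\frac1k\int_{(s,\infty)}g\dd M .
\end{equation}

\begin{definition}[Conditionally centred tail processes]
Let $\TT_n=\sqrt k(\widetilde T_n-T_n)$, $\TT^1_n=\sqrt k(\widetilde T^1_n-T^1_n)$ and
\[
\W_n(f)=\frac1{\sqrt k}\sum_{i=1}^n\big(f(x_i,y_i)-\E[f(x_i,y_i)\mid\cG]\big).
\]
\end{definition}

\begin{theorem}[Consistency and tightness of the tail processes]\label{thm:tight}
Under Conditions~\ref{c:mix} and~\ref{c:lln}, the processes $\TT_n$ and $\TT_n^1$ are $C$-tight on $[1/2,\infty)$. Uniformly on this set, $\widetilde T_n,T_n\prob T$ and $\widetilde T^1_n,T^1_n\prob pT$. Moreover, $r_n\prob1$.
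\end{theorem}

\begin{proof}
By monotonicity, the limits in Condition~\ref{c:lln} are uniform on $[1/2,\infty)$. So \eqref{eq:means} gives $T_n\prob T$ and $T^1_n(s)\prob-\int_s^\infty T^{1-p}\dd T^p=pT(s)$, again uniformly.

Apply Lemma~\ref{lem:max}(ii) given $\cG$, with $v=u_n/2$ and with $\cI$ the set of times at which the free sequence exceeds $u_n/2$. The counts $k\widetilde T_n(s)$ and $k\widetilde T_n^1(s)$ have the required form, with the order of $s$ reversed. By right-continuity, rational $s$ suffice. Since $\lambda/k\prob T(1/2)$, the first inequality shows that $\TT_n$ and $\TT_n^1$ are uniformly $O_\pr(1)$. Since $T_n$ and $T_n^1$ have uniformly continuous limits, the second gives asymptotic equicontinuity. Finally, $\widetilde T_n\prob T$ implies $r_n\prob1$, because $T$ is strictly decreasing and $T(1)=1$.
\end{proof}

\begin{theorem}[Conditional central limit theorem]\label{thm:clt}
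Assume Conditions~\ref{c:mix}--\ref{c:cluster}. Let $f$ be bounded, continuous Lebesgue almost everywhere, and zero outside $(1,\infty)^2$. Then the series $\Gamma(f,f)$ converges absolutely, and
\[
\E\big[e^{\ii\W_n(f)}\mid\cG\big]\prob e^{-\Gamma(f,f)/2}.
\]
\end{theorem}

\begin{proof}
All moments in this proof are conditional on $\cG$. Let $\cI$ be the set of times at which the free sequence exceeds $u_n$, and let $\lambda=|\cI|\pr(V_1\ge u_n)$. Then $\lambda/k\prob1$, and we work on the event $k/2\le\lambda\le2k$. The variable $\xi_i=f(x_i,y_i)/\sqrt k$ is a function of $V_i$. It vanishes unless $i\in\cI$ and $V_i>u_n$.

We first find the variance. By Condition~\ref{c:lln}, the measure $k^{-1}\sum_i\pr((x_i,y_i)\in\cdot\mid\cG)$ on $(1,\infty)^2$ converges weakly in probability to $\pi_0$. It dominates both $(x,y)$-marginals of $\pi_{n,h}$. Thus $\pi_0$ dominates those of $\pi_h$, and $f\otimes f$ is continuous $\pi_h$-almost everywhere. Also $\sum_i|\E\xi_i\,\E\xi_{i+h}|\le C\pr(V_1\ge u_n)\to0$. Therefore
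\[
\sum_i\Var\xi_i\prob\int f^2\dd\pi_0,\qquad\sum_i\Cov(\xi_i,\xi_{i+h})\prob\int f\otimes f\dd\pi_h\quad(h\ge1).
\]
By \eqref{eq:cov}, the last sum is bounded by $C\tau(h)$ for all $h$ and all large $n$. Hence the series converges absolutely, and $\sigma_n^2=\Var\W_n(f)\prob\Gamma(f,f)$.

Now let $\cJ,\cJ'\subset\cI$ with $\max\cJ<\min\cJ'$. Telescoping gives
\[
\exp\Big(\ii\sum_{j\in\cJ}\xi_j\Big)-1=\sum_{j\in\cJ}(e^{\ii\xi_j}-1)\exp\Big(\ii\sum_{l\in\cJ,\,l<j}\xi_l\Big).
\]
The $j$th term is bounded by $C/\sqrt k$, depends only on $(V_l)_{l\le j}$, and vanishes unless $V_j\ge u_n$. For $\cJ'$ we use the same expansion with $l>j$. At most $h$ pairs in $\cJ\times\cJ'$ are at distance $h$, so \eqref{eq:cov} yields
\begin{equation}\label{eq:factor}
\Big|\E e^{\ii\sum_{\cJ\cup\cJ'}\xi_j}-\E e^{\ii\sum_{\cJ}\xi_j}\,\E e^{\ii\sum_{\cJ'}\xi_j}\Big|
+\Big|\Cov\Big(\sum_{\cJ}\xi_j,\sum_{\cJ'}\xi_j\Big)\Big|\le\frac Ck\sum_hh\tau(h)\le\frac Ck .
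\end{equation}
Split $\cI$, in time order, into $J=\lfloor\sqrt k\rfloor$ groups of at most $2|\cI|/J$ elements. Let $S_1,\dots,S_J$ be the centred group sums. Applying \eqref{eq:factor} $J-1$ times, we get
\[
\Big|\E e^{\ii\W_n(f)}-\prod_b\E e^{\ii S_b}\Big|+\Big|\sigma_n^2-\sum_b\Var S_b\Big|\le\frac{CJ}k\to0 .
\]
Lemma~\ref{lem:max}(i) gives $\sum_b\E S_b^4\le C/J\to0$. Lyapunov's theorem, applied to independent copies of the $S_b$, completes the proof.
\end{proof}

\section{Pathwise convergence of the ENA and EKM estimators}\label{sec:path}

We study the decomposition
\[
L_n=\sqrt k(\F_{k,n}-F^\circ)=G_n+D_n,\qquad G_n=\sqrt k(\F_{k,n}-\F^*_{k,n}),\quad D_n=\sqrt k(\F^*_{k,n}-F^\circ).
\]

\subsection{Weak convergence on compacts}

An elementary inequality lets us pass between hazards and survival functions in the presence of ties. Let $A,A'$ be cumulative hazards on $[1,b]$ with jumps at most $1/2$, and let $S,S'$ be their survival functions. Then $-\log S=A+\sum\chi(\Delta A)$, where $\chi(w)=-\log(1-w)-w$. Since $0\le\chi'(w)\le2w$ on $[0,1/2]$,
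\begin{equation}\label{eq:jumps}
\sup_{[1,b]}\big|\log(S'/S)-(A-A')\big|\le2\big(A(b)+A'(b)\big)\sup_{[1,b]}|\Delta A-\Delta A'|.
\end{equation}

\begin{theorem}[Weak convergence with random centring]\label{thm:main}
Assume Conditions~\ref{c:mix}--\ref{c:cluster}. Then $\G$ has a continuous version and, uniformly on compacts,
\begin{align*}
\sqrt k(\Lambda_{k,n}-\Lambda^*_{k,n})&=\W_n(\psi_\cdot)+o_\pr(1)\dist\G,\\
G_n&=(1-F^\circ)\W_n(\psi_\cdot)+o_\pr(1)\dist(1-F^\circ)\G .
\end{align*}
\end{theorem}

\begin{proof}
By \eqref{eq:means}, $T_n(v-)=M(v-)g(v)/k$ and $\dd T_n^1=g\dd M/k$. So $g$ cancels exactly:
\[
\frac{\dd T^1_n(v)}{T_n(v-)}=\frac{\dd M(v)}{M(v-)} .
\]
All denominators here and below are positive on a given compact with probability tending to one. Integration by parts now gives $\sqrt k(\Lambda_{k,n}-\Lambda^*_{k,n})(s)=Q_n(r_n,r_ns)$, where
\[
Q_n(a,b)=-\Big[\frac{\TT_n^1}{\widetilde T_n}\Big]_a^b+\int_{(a,b]}\TT^1_n\dd\Big(\frac1{\widetilde T_n}\Big)+\int_{(a,b]}\frac{\TT_n(v-)}{\widetilde T_n(v-)T_n(v-)}\dd T^1_n(v).
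\]
Suppose that $w_n$ is $C$-tight and that monotone functions $A_n$ converge uniformly in probability to a continuous $A$. Then $\int_{(a,b]}w_n\dd(A_n-A)\prob0$ uniformly for $a,b$ in a compact set. To see this, replace $w_n$ by a step function on a fixed fine grid. The error is at most the modulus of continuity of $w_n$ times the total variations of $A_n$ and $A$.

With Theorem~\ref{thm:tight}, this shows that $Q_n(a,b)=\Phi_n(b)-\Phi_n(a)+o_\pr(1)$ uniformly on compact subsets of $[1/2,\infty)$, where
\[
\Phi_n(s)=\TT_n^1(1)-\frac{\TT_n^1(s)}{T(s)}+\int_1^s\TT_n^1\dd\Big(\frac1T\Big)+p\int_1^s\frac{\TT_n}{T^2}\dd T .
\]
The process $\Phi_n$ is $C$-tight, $\Phi_n(1)=0$ and $r_n\prob1$. Hence $Q_n(r_n,r_ns)=\Phi_n(s)+o_\pr(1)$. If we replace $\TT_n(v)$ by $I(x\wedge y>v)$ and $\TT^1_n(v)$ by $I(v<x\le y)$, the last display becomes $\psi_s(x,y)$ for $s\ge1$. By linearity, $\Phi_n(s)=\W_n(\psi_s)$. Theorem~\ref{thm:clt}, applied to linear combinations of the $\psi_s$, gives the finite-dimensional limits. This proves the first line and the continuity of $\G$.

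By Condition~\ref{c:lln}, $-\log(1-\F^*_{k,n})\prob\Lambda^\circ$ uniformly on compacts. The jumps of $\Lambda^*_{k,n}$ therefore tend to zero, and $\Lambda^*_{k,n}\prob\Lambda^\circ$ by \eqref{eq:jumps}. By the first line, the jumps of $\Lambda_{k,n}-\Lambda^*_{k,n}$ are uniformly $o_\pr(k^{-1/2})$. Another use of \eqref{eq:jumps} gives
\[
\sqrt k\log\frac{1-\F^*_{k,n}}{1-\F_{k,n}}=\W_n(\psi_\cdot)+o_\pr(1),
\]
and the second line follows by exponentiation.
\end{proof}

\begin{lemma}[The covariance without joint clusters]\label{lem:cov}
If $\pi_h=0$ for all $h\ge1$, then $\Cov(\G(s),\G(t))=p(1/T(s\wedge t)-1)$. Thus $\G$ has the law of the process $\mathbb Z\circ T$ in \eqref{eq:BO}.
\end{lemma}

\begin{proof}
Under $\pi_0$, the process $v\mapsto I(x\le v\wedge y)-\Lambda^\circ(x\wedge y\wedge v)$ is a martingale whose expected predictable variation is $T\dd\Lambda^\circ$. The variable $\psi_s$ is the integral of $1/T$ against it over $(1,s]$. The covariance is therefore $\int_1^{s\wedge t}\dd\Lambda^\circ/T$, which has the stated value. This is the covariance found in Lemma 1 of \citet{BO}.
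\end{proof}

\subsection{Weak convergence on the half-line}

Control of the far tail requires a bound on the marginal laws of the losses, but nothing more on their dependence.

\begin{condition}\label{c:env}
Case (A) holds, and $n^{-1}\sum_{i\le n}\pr(X_i>x)\le C\bar F_X(x)$ for all $n$ and $x$.
\end{condition}

If the largest observation is censored, $\F_{k,n}$ does not tend to one. In statements about $\|\cdot\|_\eta$ with $\eta>0$, we therefore use the completion of \citet{Efron} and set $\F_{k,n}(s)=1$ for $s>Z_{n,n}/Z_{n-k,n}$. For $\eta\le0$ the estimator is left unchanged.

\begin{theorem}[Weighted convergence of the EKM estimator]\label{thm:weighted}
Under Conditions~\ref{c:mix}--\ref{c:env}, $G_n\dist(1-F^\circ)\G$ in $\|\cdot\|_\eta$ for every $\eta<p-1/2$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, we need only prove \eqref{eq:negl} for $G_n$. If $\eta\le p-1$, we may increase it while keeping it negative. So assume $p-1<\eta<p-1/2$. Let $\varepsilon\in(0,1/6)$ be sufficiently small in terms of $p$ and $\eta$, and let $n$ be large.

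\emph{Step 1: reduction.} Potter's bounds give
\begin{equation}\label{eq:potter}
c\,q\,T(s)^{1-p+\varepsilon}\le g(s)\le C\,q\,T(s)^{1-p-\varepsilon},\qquad s\ge1/2 .
\end{equation}
With Condition~\ref{c:env}, they also show that $\sum_{l\ge-1}M(2^l)/(NT(2^{l+1})^{p-\varepsilon})$ has bounded mean. For large $K$, the $\cG$-measurable event
\begin{equation}\label{eq:good}
M(2)\ge N/K,\qquad M(s)\le KN\,T(s)^{p-\varepsilon}\quad\text{for all }s\ge1/2,
\end{equation}
thus has probability arbitrarily close to one. We work on this event, and constants may depend on $K$. For $s\ge r_n$ write $S(s)=1-\F_{k,n}(s/r_n)$ and $S^*(s)=M(s)/M(r_n)$. Since $r_n\prob1$, it suffices to show that, outside an event of arbitrarily small probability,
\begin{equation}\label{eq:goal}
\sqrt k\,T(s)^{-\eta}|S(s)-S^*(s)|\le C\,T(s)^{p-1/2-\eta-2\varepsilon}+o(1)\quad\text{uniformly in }s\ge r_n .
\end{equation}

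\emph{Step 2: ordering by the uncensored losses.} Let $x_{(1)}\ge x_{(2)}\ge\cdots$, with ties broken by time, and let $y_{(l)}$ be the censoring variable attached to $x_{(l)}$. For $l\le M(1/2)$ define
\[
\delta_l=I(y_{(l)}\ge x_{(l)}),\quad R_l=\sum_{j\le l}I(y_{(j)}\ge x_{(l)}),\quad g_l=g(x_{(l)}),\quad \lambda_l=lg_l=\E[R_l\mid\cG].
\]
The sequences $R_l$, $g_l$ and $\lambda_l$ are non-decreasing, and $\lambda_l\le Ck$. If $r_n\ge1/2$, then before completion, and with $0/0=0$,
\begin{equation}\label{eq:products}
S(s)=\prod_{M(s)<l\le M(r_n)}\Big(1-\frac{\delta_l}{R_l}\Big),\qquad S^*(s)=\prod_{M(s)<l\le M(r_n)}\Big(1-\frac1l\Big).
\end{equation}
The first formula remains true with ties. Within a group of equal losses $R_{l-1}=R_l-\delta_l$, so the factors of the group telescope to the usual Kaplan--Meier factor.

\emph{Step 3: dyadic blocks.} For $i\in\mathbb Z$ let $B_i=\{l:2^i\le\lambda_l<2^{i+1}\}$. For non-empty $B_i$ put
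\[
\zeta_i=2^{-i/2}\max_{l\le\max B_i}\Big(|R_l-\lambda_l|+\Big|\sum_{j\le l}(\delta_j-g_j)\Big|\Big).
\]
Let $l'=\max B_i$. Apply Lemma~\ref{lem:max}(ii), given $\cG$, to the counts $R_l$ and $\sum_{j\le l}\delta_j$ for $l\le l'$. Here $\cI$ consists of the times of the $l'$ largest losses and $v=u_nx_{(l')}$, so that $\lambda=\lambda_{l'}<2^{i+1}$. We obtain $\E[\zeta_i\mid\cG]\le C$. Hence $\zeta=\sum_i(2^i/k)^\varepsilon\zeta_i$ has bounded conditional mean. From now on we also assume $\zeta\le K'$, for a large constant $K'$, and $1/2\le r_n\le2$. Then the maximum in $\zeta_i$ is at most $K'2^i\omega_i$, where
\[
\omega_i=k^{-1/2}(2^i/k)^{-1/2-\varepsilon}.
\]

Consider a block with $2^{i+1}>k^{3\varepsilon}$. It has $\omega_i\le Ck^{-\varepsilon/2}$, so $2^{i-1}\le R_l\le2^{i+2}$ on $B_i$. For an interval $\cJ\subset B_i$,
\[
\sum_{l\in\cJ}\Big(\frac{\delta_l}{R_l}-\frac1l\Big)=\sum_{l\in\cJ}\frac{\delta_l-g_l}{R_l}+\sum_{l\in\cJ}\frac{\lambda_l-R_l}{lR_l}.
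\]
The first sum on the right is $O(\omega_i)$ by Abel summation, since $R_l$ is monotone. The second is $O(\omega_i)$ because $l$ varies by less than a factor two on $B_i$, so that $\sum_{B_i}1/l\le1$. Moreover $\sum_{j\le l}\delta_j\le R_l$ and $l\ge\lambda_l$, which gives
\[
\sum_{l\in B_i}\Big(\frac{\delta_l}{R_l^2}+\frac1{l^2}\Big)\le C2^{-i}\le C\omega_i .
\]
Let $j^*$ be the largest $l$ with $\lambda_l<k^{3\varepsilon}$. It exists because $\lambda_1\le1$. By \eqref{eq:good}, $x_{(M(2))}\le C$, so $\lambda_{M(2)}\ge ck$ and $j^*<M(2)\le M(r_n)$. We expand the logarithms and sum the geometric series of the $\omega_i$. For $j^*\le j<M(r_n)$, this gives
\begin{equation}\label{eq:log}
\bigg|\sum_{j<l\le M(r_n)}\log\frac{1-\delta_l/R_l}{1-1/l}\bigg|\le\frac C{\sqrt k}\Big(\frac{\lambda_{j+1}}k\Big)^{-1/2-\varepsilon}\le Ck^{-\varepsilon/2}.
\end{equation}

\emph{Step 4: the range $M(s)\ge j^*$.} Put $j=M(s)$. If $j=M(r_n)$, both products in \eqref{eq:products} equal one. Otherwise $x_{(j+1)}\le s$, so $\lambda_{j+1}/k\ge c(j/N)T(s)^{1-p+\varepsilon}$ by \eqref{eq:potter}. Also $S^*(s)\le Kj/N$. By \eqref{eq:log} and then \eqref{eq:good},
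\[
\sqrt k\,|S(s)-S^*(s)|\le C\Big(\frac jN\Big)^{1/2-\varepsilon}T(s)^{-(1-p+\varepsilon)(1/2+\varepsilon)}\le C\,T(s)^{p-1/2-2\varepsilon}.
\]
Only an upper bound on $M(s)$ has been used, which is why the losses may be arbitrarily dependent. If $M(s)>j^*$, then $R_{M(s)}>0$. Some observation then exceeds $u_ns$, and completion does not change $S(s)$.

\emph{Step 5: the range $M(s)\le j^*$.} Here \eqref{eq:log} with $j=j^*$ gives $S(s)+S^*(s)\le Cj^*/N$. Put $t=T(x_{(j^*)})$ and $t_*=k^{3\varepsilon-1}$. We have $j^*\le M(x_{(j^*)}-)$ and $j^*<k^{3\varepsilon}/g_{j^*}$. By \eqref{eq:good} and \eqref{eq:potter},
\[
j^*/N\le C\,t^{p-\varepsilon}\min(1,t_*/t).
\]
Note that $t^a\min(1,t_*/t)\le t_*^a$ for $0\le a\le1$.

Suppose $\eta\le0$. Step 4 covers $M(s)=j^*$. If $M(s)<j^*$, then $s\ge x_{(j^*)}$, so $T(s)^{-\eta}\le t^{-\eta}$. The left side of \eqref{eq:goal} is then at most $C\sqrt k\,t_*^{\,p-\varepsilon-\eta}$. This tends to zero for small $\varepsilon$, because $p-\eta>1/2$.

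Suppose $\eta>0$, and define $s_+$ by $T(s_+)=k^{-1-3\varepsilon}$. For $s\le s_+$, the left side of \eqref{eq:goal} is at most $Ck^{1/2+(1+3\varepsilon)\eta}\,t_*^{\,p-\varepsilon}$, which again tends to zero. Next,
\[
\pr(Z_{n,n}>u_ns_+\mid\cG)\le M(s_+)g(s_+)\le Ck^{1-(1+3\varepsilon)(1-2\varepsilon)}\to0 .
\]
We may thus assume that the completed $S$ vanishes for $s>s_+$. There the left side of \eqref{eq:goal} is at most $C\sqrt k\,T(s_+)^{p-\varepsilon-\eta}\to0$, by \eqref{eq:good}. This proves \eqref{eq:goal}.
\end{proof}

The range of $\eta$ cannot be enlarged. In the situation of Lemma~\ref{lem:cov}, the law of the iterated logarithm gives $\|(1-F^\circ)\G\|_{p-1/2}=\infty$ almost surely. Nor does the theorem extend to case (B). Truncating i.i.d.\ censoring variables at $u_n\log k$ preserves Conditions~\ref{c:mix}--\ref{c:cluster} for i.i.d.\ losses. But it makes $\F_{k,n}$ constant beyond $2\log k$ with high probability, so that $\|G_n\|_\eta\prob\infty$ for every $\eta$.

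\subsection{Characterization of the limits}

\begin{theorem}[All limits of the ENA and EKM estimators]\label{thm:iff}
Assume Conditions~\ref{c:mix}--\ref{c:cluster}. Then $L_n$ converges weakly to a continuous process if and only if $D_n$ does. If $D_n\dist D$, then jointly
\begin{equation}\label{eq:limit}
\sqrt k(\Lambda_{k,n}-\Lambda^\circ)\dist\G+\frac D{1-F^\circ},\qquad
\sqrt k(\F_{k,n}-F^\circ)\dist(1-F^\circ)\G+D,
\end{equation}
with $D$ independent of $\G$. The second limit has the law of $(1-F^\circ)\G$ if and only if $D=0$. Under Condition~\ref{c:env}, the assertions about $\F_{k,n}$ also hold in $\|\cdot\|_\eta$ for each $\eta<p-1/2$.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:main} and~\ref{thm:weighted}, $G_n$ is tight in the mode considered. So $L_n$ is tight if and only if $D_n$ is. Suppose they are, and take a subsequence along which $(G_n,D_n)\dist((1-F^\circ)\G,D)$.

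Independence needs an argument, since $D_n$ depends on $V$ through $r_n$. Put $E_n=\sqrt k(-\log(1-\F^*_{k,n})-\Lambda^\circ)$. Then $E_n=D_n/(1-F^\circ)+o_\pr(1)$ on compacts, so $E_n$ is $C$-tight. For $1<a<b$,
\[
E_n(b)-E_n(a)=E_n(b/r_n)-E_n(a/r_n)+o_\pr(1)=\sqrt k\Big(\log\frac{M(a)}{M(b)}-\Lambda^\circ(b/a)\Big)+o_\pr(1).
\]
The main term on the right is $\cG$-measurable. By Theorems~\ref{thm:clt} and~\ref{thm:main}, the finite-dimensional characteristic functions of $G_n$ given $\cG$ have non-random limits. Hence any finite family of increments of $D/(1-F^\circ)$ on $(1,\infty)$ is independent of $\G$. Since $D$ is continuous and $D(1)=0$, the whole process $D$ is independent of $\G$.

Gaussian characteristic functions have no zeros. So the laws of $D$ and of $(1-F^\circ)\G+D$ determine each other. This proves the equivalence, the second limit in \eqref{eq:limit}, and the claim about $D=0$. Finally, $C$-tightness of $E_n$ shows that the jumps of $\Lambda^*_{k,n}$ are $o_\pr(k^{-1/2})$. By \eqref{eq:jumps}, $\sqrt k(\Lambda^*_{k,n}-\Lambda^\circ)=E_n+o_\pr(1)$, and the first limit follows from Theorem~\ref{thm:main}.
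\end{proof}

Together with Lemma~\ref{lem:cov}, this gives the following criterion.

\begin{corollary}[Exact condition for the i.i.d.\ limit]\label{cor:iff}
Assume Conditions~\ref{c:mix} and~\ref{c:lln}, and let $V$ have no clusters. Then \eqref{eq:BO} holds if and only if $\sqrt k(\F^*_{k,n}-F^\circ)\prob0$ uniformly on compacts.
\end{corollary}

\subsection{Sufficient conditions and examples}

The limit of $D_n$ can be computed at the deterministic threshold. Let $\widetilde D_n=\sqrt k(T^p-M/M(1))$. Then $\widetilde D_n(1)=0$ and
\begin{equation}\label{eq:det}
D_n(s)=\frac{M(1)}{M(r_n)}\big(\widetilde D_n(r_ns)-T(s)^p\widetilde D_n(r_n)\big).
\end{equation}
So if $\widetilde D_n\dist D$ on $[s_0,\infty)$ for some $s_0\in[1/2,1)$, in either mode, then $D_n\dist D$ on $[1,\infty)$ in the same mode. The deterministic counterpart of $\widetilde D_n$ is the bias
\[
b_n(s)=\sqrt k\Big(T(s)^p-\frac{\bar F_X(u_ns)}{\bar F_X(u_n)}\Big).
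\]

\begin{corollary}[Gaussian limits]\label{cor:suff}
Let every $X_i$ have distribution $F_X$. Suppose that $b_n$ converges to a continuous $b$, uniformly on compact subsets of $[s_0,\infty)$, for some $s_0\in[1/2,1)$. Assume Condition~\ref{c:cluster} and one of the following.
\begin{itemize}
\item[(a)] Case (B) and Condition~\ref{c:lln} hold.
\item[(b)] Case (A) holds, and $X$ is tail mixing.
\item[(c)] Case (A) holds, and $X_i=F_X^\leftarrow(1-U_i)$ for uniform variables $U_i$ with
\[
\Var\sum_{i=1}^nI(U_i\in J)\le v_n\,n|J|\quad\text{for all intervals }J\subset[0,\bar F_X(u_n/2)],
\]
where $v_n\ge1$ and $v_n\,q\log^2n\to0$.
\end{itemize}
Then \eqref{eq:limit} holds with $D=b$. In (b) and (c), if $\eta<p-1/2$ and $b_n\to b$ in $\|\cdot\|_\eta$ on $[s_0,\infty)$, then $L_n$ converges in $\|\cdot\|_\eta$.
\end{corollary}

\begin{proof}
In (a) we have $\widetilde D_n=b_n$. In (b) and (c) we claim that
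\begin{equation}\label{eq:Mbound}
\E\sup_{s\ge t}|M(s)-\E M(s)|\le C\kappa_n\sqrt{n\bar F_X(u_nt)},\qquad t\ge1/2,
\end{equation}
with $\kappa_n=1$ and $\kappa_n=\sqrt{v_n}\log n$, respectively. For (b) this is Lemma~\ref{lem:max}(ii). For (c) we use the Rademacher--Menshov argument. Let $w=\bar F_X(u_nt)$ and $n\le2^L<2n$. For each $l\le L$, the largest absolute centred count among the $2^l$ dyadic subintervals of $[0,w)$ has mean at most $\sqrt{v_nnw}$. Each interval $[0,jw2^{-L})$ is a union of at most one dyadic interval per level. By monotonicity, intermediate endpoints add at most $nw2^{-L}\le\sqrt{nw}$. This proves \eqref{eq:Mbound}.

Sum \eqref{eq:Mbound} over $t=2^l$, $l\ge-1$, using Potter's bounds and $\eta<p-1/2<p/2$. On $[1/2,\infty)$ we get
\[
\E\big\|\sqrt k(M-\E M)/N\big\|_\eta\le C\kappa_n\sqrt{k/N}\le C\kappa_n\sqrt q\to0 .
\]
Thus Condition~\ref{c:lln} holds and $\|\widetilde D_n-b_n\|_\eta\prob0$. Condition~\ref{c:env} is immediate. Now apply \eqref{eq:det} and Theorem~\ref{thm:iff}.
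\end{proof}

This corollary contains Theorem 6 of \citet{BO}. Their hypotheses say that $\E\widetilde T_n-T$ and the increments of $\E\widetilde T_n^1-pT$ are $o(k^{-1/2})$ on compact subsets of $[s_0,\infty)$. The hazard measure of $x_1$ is $-\dd\E\widetilde T^1_n(v)/\E\widetilde T_n(v-)$. By integration by parts, its increments are those of $\Lambda^\circ$ up to $o(k^{-1/2})$. Then \eqref{eq:jumps} gives $b_n\to0$.

\begin{example}[Clusters in both sequences]\label{ex:both}
Let $X$ and $Y$ be tail mixing, with marginals $F_X$ and $F_Y$. Suppose that $\pr((X_1,X_{1+h})/u\in\cdot)/\bar F_X(u)\to\mu_h$ weakly on $(1,\infty)^2$ as $u\to\infty$, and that $Y$ has analogous limits $\nu_h$. In case (A), $\pi_{n,h}$ is $Nq/k$ times the product of $N^{-1}\sum_iI((x_i,x_{i+h})\in\cdot)$ and $\pr((y_1,y_{1+h})\in\cdot)/q$. By tail mixing, the mass that the first factor gives to an upper quadrant has variance $O(1/N)$. So Condition~\ref{c:cluster} holds with $\pi_h=\mu_h\otimes\nu_h$, up to the order of the coordinates.

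Lag $h$ can therefore affect the limit only if \emph{both} sequences cluster at that lag. For instance, let $X$ and $Y$ be moving maxima of $m_X$ and $m_Y$ consecutive i.i.d.\ variables. Then $\mu_h$ is a Pareto law on the diagonal multiplied by $(1-h/m_X)_+$, and similarly for $\nu_h$. The covariance in Lemma~\ref{lem:cov} is multiplied by
\[
1+2\sum_{h\ge1}(1-h/m_X)_+(1-h/m_Y)_+ .
\]
\end{example}

\begin{example}[Growing clusters of losses]
Let $Y$ be i.i.d. Let the losses arrive in consecutive batches of $m_n$ equal values, with i.i.d.\ exact Pareto batch values, and suppose $m_nq\to\theta\in[0,\infty)$. The expected number of batches above $u_n$ is asymptotic to $N/m_n\sim k/(m_nq)\to\infty$. The limit theorem for the i.i.d.\ tail empirical process and \eqref{eq:det} give $D=\sqrt\theta\,\mathbb B\circ T^p$, with $\mathbb B$ a Brownian bridge. So \eqref{eq:BO} holds if and only if $\theta=0$. Since $v_n=m_n$ is admissible here, the rate in Corollary~\ref{cor:suff}(c) is sharp up to the logarithmic factor.
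\end{example}

\begin{example}[Long memory]\label{ex:lrd}
Let $(\xi_i)$ be a stationary standard Gaussian sequence with correlations $\varrho(h)$ and distribution function $\Phi$. If $\pr(\xi_1\in A)=t$, the hypercontractive inequality of \citet{Nelson} gives $\pr(\xi_1\in A,\,\xi_{1+h}\in A)\le t^{2/(1+|\varrho(h)|)}$. Hence
\begin{equation}\label{eq:nelson}
\Cov\big(I(\xi_1\in A),I(\xi_{1+h}\in A)\big)\le\min\big\{t,\ t^2(t^{-2|\varrho(h)|}-1)\big\}.
\end{equation}
Assume $b_n\to0$ as in Corollary~\ref{cor:suff}.

First let $X$ be i.i.d.\ and $Y_i=F_Y^\leftarrow(\Phi(\xi_i))$, with $\varrho(h)\log h\to0$. Eventually $nq\ge n^{p/2}$. Use the first bound in \eqref{eq:nelson} for $h\le n^{p/4}$ and the second for larger $h$. This gives $\Var(g(s)/q)\to0$, and hence Condition~\ref{c:lln}. So \eqref{eq:BO} holds with no further restriction on $k$.

Next let $Y$ be i.i.d.\ and $X_i=F_X^\leftarrow(\Phi(\xi_i))$, with $|\varrho(h)|\le Ch^{-d}$ and $0<d<1$. If $|\varrho(h)|\le1/\log n$ and $t\le CN/n$, the second bound in \eqref{eq:nelson} is at most $Ct|\varrho(h)|(N/n)\log n$. So $v_n=C(\log^{1/d}n+Nn^{-d}\log n)$ is admissible in Corollary~\ref{cor:suff}(c). Since $q=(k/n)^{1-p+o(1)}$, \eqref{eq:BO} holds whenever $k=o(n^d/\log^3n)$.
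\end{example}

\section{Applications}\label{sec:app}

In this section $p>1/2$, Conditions~\ref{c:mix}--\ref{c:env} hold, and $D_n\dist D$ in $\|\cdot\|_\eta$ for some $\eta\in(0,p-1/2)$. We write $L=(1-F^\circ)\G+D$. To distinguish the two versions of the estimator, $\F_{k,n}$ and $L_n$ now refer to the uncompleted one, and $\F^c_{k,n}$ and $L_n^c$ to the completed one.

\subsection{Tail index estimation}

The censored Hill estimator of \citet{WW} and \citet{BR} is $\gamma_n=\int_1^\infty\log s\dd\F_{k,n}(s)$.

\begin{theorem}[Limit law of the censored Hill estimator]\label{thm:hill}
We have $L_n\dist L$ in the uniform norm on $[1,\infty)$ and, jointly,
\[
\sqrt k(\gamma_n-\gamma_X)\dist-\int_1^\infty L(s)\frac{\dd s}s .
\]
If $D=0$ and $\pi_h=0$ for all $h\ge1$, the limit is $\mathcal N(0,\gamma_X^2p/(2p-1))$.
\end{theorem}

\begin{proof}
Let $s_n=Z_{n,n}/Z_{n-k,n}$ and $\Delta_n=1-\F_{k,n}(s_n)$. Theorem~\ref{thm:tight} gives $s_n\prob\infty$. The process $L_n^c$ jumps by $\sqrt k\Delta_n$ immediately after $s_n$, so $\sqrt k\Delta_n\le2T(s_n)^\eta\|L^c_n\|_\eta$. By Theorem~\ref{thm:iff}, $\sqrt k\Delta_n(1+\log s_n)\prob0$. In particular $\|L_n-L_n^c\|_0\prob0$. Integration by parts gives $\gamma_n=\int_1^\infty(1-\F^c_{k,n}(s))\dd s/s-\Delta_n\log s_n$. Hence
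\[
\sqrt k(\gamma_n-\gamma_X)=-\int_1^\infty L_n^c(s)\frac{\dd s}s+o_\pr(1),
\]
and the integral is continuous for $\|\cdot\|_\eta$.

In the special case, $\G$ is a martingale by Lemma~\ref{lem:cov}, and the limit equals $-\gamma_X\int_1^\infty T^p\dd\G$. Its variance is $\gamma_X^2\,p\int_0^1t^{2p-2}\dd t$.
\end{proof}

Under i.i.d.\ censoring and negligible bias, the usual confidence intervals for $\gamma_X$ thus remain asymptotically valid for every tail mixing sequence of losses. This has no analogue without censoring. For moving maxima of length $m_X$, for example, the variance of the ordinary Hill estimator is multiplied by $m_X$.

\subsection{Goodness-of-fit statistics}

\citet{BO} select $k$ using Kolmogorov--Smirnov and Cram\'er--von Mises distances from the fitted Pareto law $\widehat F_n(s)=1-s^{-1/\gamma_n}$. The next result gives their limits, including the effect of estimating $\gamma_X$.

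\begin{corollary}[Goodness-of-fit statistics with estimated tail index]
Let
\[
L^\sharp(s)=L(s)-\frac{(1-F^\circ(s))\log s}{\gamma_X^2}\int_1^\infty L(v)\frac{\dd v}v .
\]
Then, jointly,
\[
\sqrt k\sup_{s\ge1}|\F_{k,n}(s)-\widehat F_n(s)|\dist\sup_{s\ge1}|L^\sharp(s)|,\qquad
k\int(\F_{k,n}-\widehat F_n)^2\dd\widehat F_n\dist\int(L^\sharp)^2\dd F^\circ .
\]
\end{corollary}

\begin{proof}
The derivative of $a\mapsto1-s^{-1/a}$ is $-a^{-2}s^{-1/a}\log s$. The second derivative is bounded uniformly in $s\ge1$ for $a$ near $\gamma_X$. Theorem~\ref{thm:hill} therefore gives $\sqrt k(\F_{k,n}-\widehat F_n)\dist L^\sharp$ in the uniform norm. Since $\widehat F_n\prob F^\circ$ in total variation, both limits follow by continuous mapping.
\end{proof}

\section{Conclusion}

Functional convergence of the ENA and EKM estimators needs weak dependence in only one of the two underlying sequences. Every continuous limit is the sum of a Gaussian process and an independent term that comes from the losses alone. The Gaussian part can differ from the i.i.d.\ limit only if losses and censoring variables cluster at a common lag. The other term vanishes exactly when $\F^*_{k,n}$ is within $o_\pr(k^{-1/2})$ of the Pareto law.

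Two questions are left open. When both sequences cluster, inference requires an estimate of $\Gamma$, which we have not constructed. We have also kept the losses independent of the censoring variables, and the conditioning argument depends on this.

\end{document}
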